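# High-Noise Expansions of the Ziv-Zakai Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*—The high-noise limit of the Ziv-Zakai bound on the minimum mean squared error (MMSE) is known. This letter determines the next terms for a scalar parameter with a density, over channels that are differentiable in quadratic mean and have Fisher information uniformly $O(1/\eta)$ at noise level $\eta$. For every prior with a finite third moment, the bound without valley-filling has an explicit $\eta^{-1/2}$ term, produced only by flat parts of the prior. Under a regularity condition on the level sets of the prior, that term vanishes and the $1/\eta$ term is found. For additive noise with finite Fisher information and every prior density with finite variance, the limit of $\eta$ times the gap to the MMSE is computed. It is zero *if and only if the prior is Gaussian*, and neither valley-filling nor additional hypotheses change it. It is also shown that, for such priors, valley-filling never turns a loose bound into a tight one.**

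## I. Introduction

Let $X$ be a real random variable with probability density function (pdf) $f$ and variance $\sigma^2<\infty$. Given $X=x$, the observation $\mathbf Y$ has a jointly measurable density $p_x(y)$ with respect to a $\sigma$-finite measure $\nu$. The channel depends on a noise level $\eta$. We write $\pi(x,y)=f(x)p_x(y)$, $\hat x(y)=\mathbb E[X|\mathbf Y=y]$, and
$$\mathrm{mmse}(\eta)=\mathbb E\big[(X-\hat x(\mathbf Y))^2\big].$$

The Ziv-Zakai method [2]–[4] bounds the MMSE from below through tests between $x$ and $x+h$. The Bayes errors of these tests, weighted by $f(x)+f(x+h)$ and integrated over $x$, give
$$g_\eta(h)=\iint\min\{\pi(x,y),\pi(x+h,y)\}\,dx\,d\nu(y).$$
With the valley-filling function $\mathcal V\{g\}(h)=\sup_{u\ge h}g(u)$, the two standard forms of the bound are
$$\mathsf{ZZ}(\eta)=\frac12\int_0^\infty g_\eta(h)\,h\,dh,\qquad \overline{\mathsf{ZZ}}(\eta)=\frac12\int_0^\infty\mathcal V\{g_\eta\}(h)\,h\,dh. \tag{1}$$
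Both come from lower bounds on the minimum outage probability [7], [8], which is
$$\omega_\eta(h)=1-\int\sup_c W_{h/2}(y,c)\,d\nu(y),\qquad W_u(y,c)=\int_{c-u}^{c+u}\pi(x,y)\,dx .$$
No bound obtained in this way can exceed $\mathsf{OB}(\eta)=\frac12\int_0^\infty\omega_\eta(h)\,h\,dh$.

**Definition 1.** *A* Ziv-Zakai-type bound *is any function $\mathsf B(\eta)$ with $\mathsf{ZZ}(\eta)\le\mathsf B(\eta)\le\mathsf{OB}(\eta)$.*

This class contains $\overline{\mathsf{ZZ}}$ and the $M$-hypothesis bounds of [4], [6], with or without valley-filling (Appendix A).

Let $g(h)=\int\min\{f(x),f(x+h)\}\,dx$. Denote by $\mathbb V(X)$ and $\overline{\mathbb V}(X)$ the two integrals in (1) with $g$ in place of $g_\eta$. Dytso, Cardone and Zieder proved the following.

**Theorem 1** ([1, Thm. 2]). *Suppose that the Bayes error of every test between two distinct parameter values is non-decreasing in $\eta$ and tends to the smaller prior probability. Then $\mathsf{ZZ}(\eta)\to\mathbb V(X)$ and $\overline{\mathsf{ZZ}}(\eta)\to\overline{\mathbb V}(X)$ as $\eta\to\infty$.*

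They also showed that both limits equal $\sigma^2$ for symmetric unimodal priors, and left open whether $\mathbb V(X)<\overline{\mathbb V}(X)=\sigma^2$ can occur. Jeong, Dytso and Cardone [5], [6] extended the limits to vectors, arbitrary priors and $M$ hypotheses. They proved that Bell's sufficient condition for tightness [4], a symmetric unimodal posterior, is also necessary in the absence of valley-filling. The valley-filled case is posed as an open problem in [5].

A limit describes the bound only when the observation is useless. It does not say whether the bound correctly measures the benefit of a weak observation. For the MMSE in Gaussian noise, this benefit is described by a classical expansion [9]. For the outage probability, closed forms for Gaussian, binary and uniform inputs exhibit different rates [8]. We are not aware of a general expansion for the Ziv-Zakai bound.

*Notation.* We set $\varepsilon=\eta^{-1/2}$, and limits are as $\eta\to\infty$ unless stated otherwise. Lebesgue measure is $|\cdot|$, the norm of $L^k(\nu)$ is $\|\cdot\|_k$, and $a_+=\max\{a,0\}$. A pdf is unimodal if it has a version that is non-decreasing up to some point and non-increasing afterwards. We always use that version.

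### A. Noise Models Under Consideration

An expansion requires a scale for the noise. We use Le Cam's differentiability in quadratic mean [11, Ch. 7]. Let $\psi_x=\sqrt{p_x}$, where $\nu$ does not depend on $\eta$.

**B1:** There are a probability density $q$ and functions $s_x\in L^2(q\,d\nu)$ such that, for every $x$,
$$\big\|\psi_x-\sqrt q-\tfrac\varepsilon2 s_x\sqrt q\,\big\|_2=o(\varepsilon).$$

**B2:** There is a constant $C$ such that $\|\psi_x-\psi_{x'}\|_2\le C\varepsilon|x-x'|$ for all $x,x',\eta$.

Monotonicity in $\eta$ is not required. A model defined on a closed interval is extended to $\mathbb R$ by holding it constant beyond the endpoints. Expectation under $q$ is denoted by $\mathbb E_q$.

We call the model *linear* if $s_x=xS$ on an interval that carries $X$, with $I=\mathbb E_q[S^2]>0$. The following models satisfy B1 and B2 after passing to a statistically equivalent observation (Appendix A).

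- *Additive Noise Model:* $Y=X+\sqrt\eta Z$, where the independent noise $Z$ has finite Fisher information $I$. This model is linear.
- *Poisson Noise Model:* $Y$ is Poisson with mean $X+\eta$, where $X\ge0$. This model is linear with $I=1$.
- *Nonlinear Gaussian Model:* $\mathbf Y=v(X)+\sqrt\eta\,\mathbf Z$, where $v:\mathbb R\to\mathbb R^n$ is Lipschitz and $\mathbf Z$ is independent standard Gaussian, as in delay or frequency estimation. Here $\mathbb E_q[(s_x-s_{x'})^2]=|v(x)-v(x')|^2$.

### B. Goals and Contributions

Section II-A refines Theorem 1 under B1 and B2. It gives the $\eta^{-1/2}$ term of $\mathsf{ZZ}$ for all priors with a finite third moment, and the $1/\eta$ term for priors with regular level sets. For unimodal priors, the same expansions hold with valley-filling.

Section II-B settles the two open questions above for scalar $X$ with a pdf and finite variance. It then proves that, for such $X$, every linear model and every Ziv-Zakai-type bound,
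$$\mathrm{mmse}(\eta)-\mathsf B(\eta)=o(1/\eta)\quad\Longleftrightarrow\quad X\text{ is Gaussian}. \tag{2}$$
Section II-C gives examples, and Section II-D relates (2) to the Bayesian Cramér-Rao (CR) bound.

## II. Main Results

### A. High-Noise Asymptotics

A weak observation is useful in a test mainly when the two hypotheses have almost equal prior weights. Accordingly, both correction terms are integrals over pairs with $f(x)=f(x')$. The first is given next (proof in Appendix B).

**Theorem 2.** *Assume B1, B2 and $m_3=\mathbb E|X-\mathbb E[X]|^3<\infty$. For every $\eta$,*
$$0\le\mathbb V(X)-\mathsf{ZZ}(\eta)\le\frac{4Cm_3}{3\sqrt\eta},\qquad 0\le\overline{\mathbb V}(X)-\overline{\mathsf{ZZ}}(\eta)\le\frac{2Cm_3}{\sqrt\eta}. \tag{3}$$
*Moreover, $\mathsf{ZZ}(\eta)=\mathbb V(X)-A_1\eta^{-1/2}+o(\eta^{-1/2})$, where*
$$A_1=\frac18\iint_{\{f(x)=f(x')\}}|x-x'|\,f(x)\,\mathbb E_q|s_x-s_{x'}|\,dx\,dx'. \tag{4}$$
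*If $f$ is unimodal, then $\overline{\mathsf{ZZ}}$ has the same expansion.*

If every positive level set of $f$ has measure zero, then $A_1=0$. The next term needs two conditions on the prior.

**P1:** The set $\mathcal E=\{x: f(x)>0,\ f'(x)\text{ exists and is nonzero}\}$ has probability one.

**P2:** $\int f(x')\int_0^\infty r^2\,m(x',r)\,dr\,dx'<\infty$, where
$$m(x',r)=\sup_{\delta>0}\frac1\delta\Big|\{x:\ r<|x-x'|\le2r,\ (1-\delta)f(x)\le f(x')\le f(x)\}\Big|.$$

Condition P2 limits the amount of near ties, in the spirit of the margin condition in classification [12].

For $t>0$, let $\mu_t$ be the measure with mass $1/|f'(x)|$ at each $x\in\mathcal E$ such that $f(x)=t$. Under P1, the area formula gives
$$\int_{\{f>0\}}\varphi(x)\,dx=\int_0^\infty\!\!\int\varphi\,d\mu_t\,dt\qquad\text{for Borel }\varphi\ge0. \tag{5}$$
In particular, $w(t)=|\{f>t\}|\le 1/t$ is locally absolutely continuous, and $|w'(t)|=\mu_t(\mathbb R)$ almost everywhere (a.e.). The next theorem is proved in Appendix C.

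**Theorem 3.** *Under B1, B2, P1 and P2, we have $\mathsf{ZZ}(\eta)=\mathbb V(X)-A_2/\eta+o(1/\eta)$, where*
$$A_2=\frac18\int_0^\infty t^2\iint|x-x'|\,\mathbb E_q[(s_x-s_{x'})^2]\,\mu_t(dx)\,\mu_t(dx')\,dt<\infty. \tag{6}$$
*If $f$ is also unimodal, then every Ziv-Zakai-type bound has the same expansion.*

For unimodal $f$, define
$$K=\frac1{16}\int_0^\infty t^2\,w(t)^3\,w'(t)^2\,dt$$
if P1 holds, and $K=\infty$ otherwise. If $f$ is also symmetric, (5) turns this into
$$K=\mathbb E\left[|X-\mathbb E[X]|^3\,\frac{f(X)}{|f'(X)|}\right], \tag{7}$$
with the convention $1/0=\infty$. The following criteria are proved in Appendix D.

**Proposition 1.** *Conditions P1 and P2 hold in each of the following cases.*

*(a) $f$ is unimodal and $K<\infty$. In this case $\mathbb E[X^4]<\infty$.*

*(b) $f$ is positive and $C^2$ on $\mathbb R$, $\liminf_{|x|\to\infty}|f'(x)|/f(x)>0$, and $f$ has finitely many critical points, all nondegenerate and of distinct heights.*

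For multimodal priors we do not obtain the coefficients of $\overline{\mathsf{ZZ}}$, only the estimate (3).

### B. Tightness

The next result needs neither B1 nor B2 (proof in Appendix E). The case $\mathsf B=\mathsf{ZZ}$ and its $M$-hypothesis version are due to [4], [5].

**Theorem 4.** *At any fixed noise level, a Ziv-Zakai-type bound equals the MMSE if and only if the posterior pdf is almost surely symmetric and unimodal. In particular,*
$$\overline{\mathbb V}(X)=\sigma^2\iff\mathbb V(X)=\sigma^2\iff f\text{ is symmetric and unimodal}.$$

Hence the example sought in [1] does not exist. At the next order, the class of priors for which the bound is tight becomes much smaller (proof in Appendix F).

**Theorem 5.** *Assume B1 and B2, and let $\mathsf B$ be any Ziv-Zakai-type bound.*

*(a) Unless $f$ is symmetric and unimodal, $\liminf\,(\mathrm{mmse}(\eta)-\mathsf B(\eta))>0$.*

*(b) If $f$ is symmetric and unimodal with $K<\infty$, then*
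$$\lim\eta\,\big(\mathrm{mmse}(\eta)-\mathsf B(\eta)\big)=A_2-\mathbb E_q[\bar s^2],\qquad \bar s(y)=\mathbb E\big[(X-\mathbb E[X])\,s_X(y)\big].$$

*(c) If the model is linear and $f$ is any symmetric unimodal pdf with finite variance, then*
$$\lim\eta\,\big(\mathrm{mmse}(\eta)-\mathsf B(\eta)\big)=I\,(K-\sigma^4)\in[0,\infty]. \tag{8}$$
*This limit is zero if and only if $X$ is Gaussian.*

Parts (a) and (c) give (2), with no smoothness assumption on $f$ and no moment beyond the second.

### C. Examples

In Examples 1–3 the model is linear. The MMSE expansions come from Lemma 3 in Appendix A.

**Example 1.** Let $f(x)\propto e^{-|x|^\gamma}$ with $\gamma>0$. All these priors are tight in the limit. By (7),
$$K=\frac{\mathbb E|X|^{4-\gamma}}{\gamma}=\frac{\Gamma((5-\gamma)/\gamma)}{\gamma\,\Gamma(1/\gamma)}\quad\text{for }\gamma<5,$$
and $K=\infty$ for $\gamma\ge5$. Thus the gap is $O(1/\eta)$ exactly when $\gamma<5$. For the Laplace prior ($\gamma=1$),
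$$\mathrm{mmse}(\eta)=2-4I/\eta+o(1/\eta),\qquad\mathsf B(\eta)=2-6I/\eta+o(1/\eta).$$
Every Ziv-Zakai-type bound therefore overstates the benefit of the observation by one half. $\square$

**Example 2.** Let $f(x)=e^{-x}$ for $x\ge0$. Then $w(t)=\log(1/t)$ on $(0,1)$ and $K=3/8$. Each $\mu_t$ has at most one atom, so $A_2=0$. Hence $\mathsf B(\eta)=\frac12+o(1/\eta)$, while $\mathrm{mmse}(\eta)=1-I/\eta+o(1/\eta)$. At this order the bounds do not respond to the observation. $\square$

**Example 3.** Let $X$ be uniform on a bounded set of measure $L$, such as the two-interval prior of [1]. Then (4) gives $A_1=L\sigma^2\,\mathbb E_q|S|/4>0$. For the interval $[0,1]$ in Gaussian noise, both bounds in (1) miss the MMSE by $(1+o(1))/(24\sqrt{2\pi\eta})$. Thus the rate in (3) cannot be improved. $\square$

**Example 4.** A finite Gaussian mixture is analytic and satisfies $|f'|/f\to\infty$ as $|x|\to\infty$. By Proposition 1(b), Theorem 3 applies whenever its critical points are nondegenerate and have distinct heights. $\square$

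### D. Comparison with the CR Bound

In Gaussian noise, the CR bound has the correct high-noise limit only for Gaussian priors [1]. The Ziv-Zakai bound has the correct limit for all symmetric unimodal priors, but (2) shows that the restriction to Gaussian priors returns at order $1/\eta$.

A related result of Barnes, Dytso, Liu and Poor [10] states that, in Gaussian noise, only a Gaussian prior makes all posteriors symmetric. Together with [5], this excludes exact equality $\mathsf{ZZ}=\mathrm{mmse}$ for other priors. Theorem 5 excludes even equality up to $o(1/\eta)$, gives the size of the gap, and allows non-Gaussian noise.

## Appendix A: Preliminaries

Limits are proved along an arbitrary sequence $\eta\to\infty$. We pass to subsequences when a.e. convergence is needed.

### A. Bounds with $M$ Hypotheses

These bounds replace $g_\eta(h)$ by
$$g_{\eta,M}(h)=\frac1{M-1}\iint\Big(\sum_{k=0}^{M-1}a_k-\max_k a_k\Big)dx\,d\nu,\qquad a_k=\pi(x+kh,y).$$
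Assign each pair $\{k,k+1\}$ to its member farther from a maximizing index. This shows that $\sum_k a_k-\max_k a_k\ge\sum_{k<M-1}\min\{a_k,a_{k+1}\}$, so $g_{\eta,M}\ge g_\eta$.

Next, fix $y$ and $c$, and let $p(y)=\int\pi(x,y)\,dx$. Bounding the maximum by the term whose point $x+kh$ is nearest to $c$ gives
$$\int\max_k a_k\,dx\ge p(y)+(M-1)W_{h/2}(y,c).$$
Hence $g_{\eta,M}\le\omega_\eta$. Since $\omega_\eta$ is non-increasing, also $\mathcal V\{g_{\eta,M}\}\le\omega_\eta$.

### B. The Noise Models

For additive noise, $\varepsilon Y$ has $\psi_x(y)=\sqrt{p_Z(y-\varepsilon x)}$. Finite Fisher information means that $\sqrt{p_Z}$ has a weak derivative in $L^2$, of norm $\sqrt I/2$. Differentiating translations in $L^2$ gives B1 and B2, with $S=-p_Z'/p_Z$ and $C=\sqrt I/2$. The same argument in $\mathbb R^n$ covers the nonlinear Gaussian model, with $s_x(y)=\langle v(x),y\rangle$.

For the Poisson model, let $k_\eta$ be the quantile function of the Poisson law with mean $\eta$. On $(0,1)$, take $q=1$ and $p_x(u)=(1+x/\eta)^{k_\eta(u)}e^{-x}$. The statistic $k_\eta$ is sufficient and is Poisson with mean $\eta+x$, so this model is equivalent to the original one. Condition B2 follows from
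$$\|\psi_x-\psi_{x'}\|_2^2=2-2e^{-(\sqrt{\eta+x}-\sqrt{\eta+x'})^2/2}\le\frac{(x-x')^2}{4\eta}.$$
By the central limit theorem, $\varepsilon(k_\eta-\eta)$ converges pointwise to the standard Gaussian quantile function $S$. Thus $(\psi_x-1)/\varepsilon\to xS/2$ pointwise. The norms are at most $x/2=\|xS/2\|_2$, so the convergence holds in $L^2$. This is B1.

### C. Three Lemmas

Assume B1 and B2. Let $\xi_x=(\psi_x-\sqrt q)/\varepsilon$ and $\xi_x^\infty=s_x\sqrt q/2$.

**Lemma 1.** *There are versions of $\xi_x(y)$ and $\xi_x^\infty(y)$ that are continuous in $x$. For every compact interval $T$,*
$$\Big\|\sup_{x,x'\in T}|\xi_x-\xi_{x'}|\Big\|_2\le C|T|, \tag{9}$$
*the same bound holds for $\xi^\infty$, and*
$$\Big\|\sup_{x\in T}|\xi_x-\xi_x^\infty|\Big\|_2\to0,\qquad\Big\|\sup_{x\in T}\Big|\frac{p_x-q}\varepsilon-s_xq\Big|\Big\|_1\to0. \tag{10}$$

*Proof.* The map $x\mapsto\xi_x$ is $C$-Lipschitz into a Hilbert space. It is therefore the integral of a derivative $\dot\xi_x$ with $\|\dot\xi_x\|_2\le C$. Integrating a jointly measurable version of $\dot\xi$ gives a continuous version of $\xi$. Its oscillation on $T$ is at most $\int_T|\dot\xi_x|\,dx$, so Minkowski's inequality gives (9). By B1, $\xi^\infty$ is also $C$-Lipschitz, and the same argument applies.

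Split $T$ into $n$ equal intervals and choose a point $x_k$ in each. By (9), the first norm in (10) is at most
$$\sum_{k=1}^n\|\xi_{x_k}-\xi^\infty_{x_k}\|_2+\frac{2C|T|}{\sqrt n}.$$
Let $\eta\to\infty$ and then $n\to\infty$. The second limit follows from $(p_x-q)/\varepsilon=2\sqrt q\,\xi_x+\varepsilon\xi_x^2$. $\blacksquare$

**Lemma 2.** *Let $f$ be differentiable at $\alpha=c-u$ and $\beta=c+u$, with $f(\alpha)=f(\beta)=t$. Set $\kappa=f'(\alpha)-f'(\beta)$ and*
$$\Phi(z)=t\,(s_\beta-s_\alpha)\,z-\kappa z^2/2.$$
*Then, for every $R<\infty$,*
$$\Big\|\sup_{|z|\le R}\Big|\frac{W_u(\cdot,c+\varepsilon z)-W_u(\cdot,c)}{\varepsilon^2}-q\,\Phi(z)\Big|\Big\|_1\to0.$$

*Proof.* The quotient equals $\int_0^z\varepsilon^{-1}[\pi(\beta+\varepsilon\zeta,\cdot)-\pi(\alpha+\varepsilon\zeta,\cdot)]\,d\zeta$. By differentiability and Lemma 1,
$$\pi(\beta+\varepsilon\zeta,\cdot)=tq+\varepsilon q\,\big(\zeta f'(\beta)+ts_\beta\big)+o(\varepsilon),$$
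where the supremum of the remainder over $|\zeta|\le R$ is $o(\varepsilon)$ in $L^1$. Subtract the corresponding expansion at $\alpha$ and integrate. $\blacksquare$

**Lemma 3.** *Let $\mathbb E[X]=0$. Then $\hat x/\varepsilon\to\bar s$ in probability under $q$, and $\mathrm{mmse}(\eta)\to\sigma^2$. If $\mathbb E[X^4]<\infty$, then*
$$\mathrm{mmse}(\eta)=\sigma^2-\mathbb E_q[\bar s^2]/\eta+o(1/\eta).$$

*Proof.* Write $\hat x=N/p$, where $p=\mathbb E[p_X]$ and $N=\mathbb E[X(p_X-p_0)]$. By B2 and the Cauchy-Schwarz inequality,
$$\|p_x-p_{x'}\|_1\le2C\varepsilon|x-x'|. \tag{11}$$
Hence (10) and dominated convergence give $p\to q$ and $N/\varepsilon\to\bar sq$ in $L^1$. This proves the first claim.

Also $\mathbb E|\hat x(\mathbf Y)|=\|N\|_1\to0$, and the variables $\hat x(\mathbf Y)^2\le\mathbb E[X^2|\mathbf Y]$ are uniformly integrable. Thus $\sigma^2-\mathrm{mmse}=\int N^2/p\,d\nu\to0$.

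For the expansion, let $X'$ be an independent copy of $X$. Then
$$N=\tfrac12\mathbb E[(X-X')(\psi_X-\psi_{X'})(\psi_X+\psi_{X'})].$$
Since $\mathbb E[(\psi_X+\psi_{X'})^2]\le4p$, the Cauchy-Schwarz inequality gives
$$\frac{N^2}{\varepsilon^2p}\le\mathbb E[(X-X')^2(\xi_X-\xi_{X'})^2].$$
By B1, B2 and the fourth moment assumption, the right side converges in $L^1$ to a function that vanishes on $\{q=0\}$. Along a subsequence, the left side tends to $q\bar s^2$ a.e. on $\{q>0\}$. The generalized dominated convergence theorem finishes the proof. $\blacksquare$

## Appendix B: Proof of Theorem 2

For $f(x)\ge f(x')$, let
$$D(x,x')=\int\big(f(x')p_{x'}-f(x)p_x\big)_+d\nu,$$
and extend $D$ symmetrically. Then $g(h)-g_\eta(h)=\int D(x,x+h)\,dx$, so
$$\mathbb V(X)-\mathsf{ZZ}(\eta)=\frac14\iint|x-x'|\,D(x,x')\,dx\,dx'. \tag{12}$$
By (11),
$$0\le D(x,x')\le C\varepsilon|x-x'|\min\{f(x),f(x')\}. \tag{13}$$

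Take $\mathbb E[X]=0$. Splitting the integral that defines $g(h)$ at $x=-h/2$ gives $g(h)\le\Pr(|X|>h/2)$. Therefore
$$0\le g(h)-g_\eta(h)\le C\varepsilon h\Pr(|X|>h/2),$$
$$0\le\mathcal V\{g\}(h)-\mathcal V\{g_\eta\}(h)\le C\varepsilon\sup_{u\ge h}u\,g(u)\le2C\varepsilon\,\mathbb E\big[|X|1_{\{|X|>h/2\}}\big].$$
Integrating against $h\,dh/2$ proves (3).

If $f(x)=f(x')$, then (10) gives $D/\varepsilon\to\frac12f(x)\,\mathbb E_q|s_x-s_{x'}|$. If $f(x)>f(x')$, then for each $R>0$ we eventually have $f(x)\ge(1+\varepsilon R)f(x')$. Hence
$$\limsup D/\varepsilon\le f(x')\,\mathbb E_q[(s_{x'}-s_x-R)_+],$$
which tends to zero as $R\to\infty$. By (13) and $m_3<\infty$, dominated convergence applies in (12) and gives (4).

Now let $f$ be unimodal. Its superlevel sets are intervals, so
$$g(h)=\int_0^\infty(w(t)-h)_+\,dt. \tag{14}$$
Thus $g$ is non-increasing, and strictly decreasing where it is positive. In particular $\overline{\mathbb V}=\mathbb V$, and $\limsup(\mathbb V-\overline{\mathsf{ZZ}})/\varepsilon\le A_1$.

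For the reverse inequality, let $U$ be the open set of pairs $(x,x')$ such that $f(x)=f(x')>0$ and $f$ is constant near both points. Each positive level set consists of at most two intervals, and only countably many level sets have positive length. Hence $U$ differs from $\{f(x)=f(x')>0\}$ by a null set.

Fix $h$ with $g(h)>0$, and choose $u_\eta\ge h$ with $\mathcal V\{g_\eta\}(h)\le g_\eta(u_\eta)+\varepsilon^2$. Since $g(u_\eta)\ge g_\eta(h)-\varepsilon^2\to g(h)$, we have $u_\eta\to h$. Moreover,
$$g(h)-\mathcal V\{g_\eta\}(h)\ge\int D(x,x+u_\eta)\,dx-\varepsilon^2.$$
If $(x,x+h)\in U$, then eventually $f(x)=f(x+u_\eta)$, and Lemma 1 gives
$$D(x,x+u_\eta)/\varepsilon\to\tfrac12f(x)\,\mathbb E_q|s_x-s_{x+h}|.$$
Fatou's lemma in $x$ and then in $h$ yields $\liminf(\mathbb V-\overline{\mathsf{ZZ}})/\varepsilon\ge A_1$. $\blacksquare$

## Appendix C: Proof of Theorem 3

Fix $x'$ with $t=f(x')>0$, and fix $r>0$. Let $H=\{x:r<|x-x'|\le2r\}$ and
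$$j_\varepsilon(y)=\frac1{\varepsilon^2}\int_{H\cap\{f\ge t\}}\Big(p_{x'}(y)-\frac{f(x)}t\,p_x(y)\Big)_+dx,\qquad G_\varepsilon(x',r)=\int j_\varepsilon\,d\nu.$$
Under P1, the pairs with $f(x)=f(x')>0$ form a null set. Since $h=2\int_0^\infty1_{\{r<h\le2r\}}\,dr$, identity (12) becomes
$$\eta\,\big(\mathbb V(X)-\mathsf{ZZ}(\eta)\big)=\int f(x')\int_0^\infty G_\varepsilon(x',r)\,dr\,dx'. \tag{15}$$

*Domination.* Let $T=[x'-2r,x'+2r]$ and $E_\varepsilon=\sup_{x\in T}|\xi_x-\xi_{x'}|$. Wherever the integrand of $j_\varepsilon$ is positive, it is at most $p_{x'}-p_x\le2\varepsilon E_\varepsilon\psi_{x'}$. At such points we also have
$$\frac t{f(x)}>\frac{p_x}{p_{x'}}\ge1-\delta,\qquad\delta=\frac{2\varepsilon E_\varepsilon}{\psi_{x'}}.$$
By the definition of $m$, these points $x$ have measure at most $\delta\,m(x',r)$. Using (9), we obtain
$$j_\varepsilon\le4\,m(x',r)\,E_\varepsilon^2,\qquad G_\varepsilon(x',r)\le64\,C^2r^2\,m(x',r). \tag{16}$$

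*Pointwise limit.* Let $\Lambda_\varepsilon$ be the image of $\varepsilon^{-1}dx$ on $\{f\ge t\}$ under the map $x\mapsto(x,z)$, where $z=(f(x)/t-1)/\varepsilon$. For continuous compactly supported $\varphi$ and $R>0$, (5) and Lebesgue's differentiation theorem give
$$\int\varphi(x)1_{\{z\le R\}}\,d\Lambda_\varepsilon=\frac1\varepsilon\int_t^{t(1+\varepsilon R)}\!\!\int\varphi\,d\mu_\tau\,d\tau\ \longrightarrow\ tR\int\varphi\,d\mu_t.$$
For a.e. $t$ this holds simultaneously for all $\varphi$ and $R$. Indeed, it suffices to take common Lebesgue points for $\tau\mapsto\mu_\tau(\mathbb R)$ and for a countable uniformly dense family of functions $\varphi$. By (5), the exceptional levels correspond to a null set of $x'$. Thus, for a.e. $x'$, $\Lambda_\varepsilon$ converges vaguely to $t\,\mu_t(dx)\,dz$ on $\mathbb R\times[0,\infty)$.

Take such an $x'$. For a.e. $r$, the boundary of $H$ is $\mu_t$-null, and by P2 we may assume $m(x',r)<\infty$. We have
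$$j_\varepsilon=\int1_H(x)\Big(\frac{p_{x'}-p_x}\varepsilon-zp_x\Big)_+d\Lambda_\varepsilon(x,z).$$
By Lemma 1, along a subsequence, $\xi_x(y)\to\xi_x^\infty(y)$ uniformly on $T$ for a.e. $y$. If $q(y)>0$, the positive parts then converge uniformly to $q\,(s_{x'}-s_x-z)_+$, and they eventually vanish outside a fixed bounded range of $z$. Therefore
$$j_\varepsilon\to\frac{tq}2\int_H(s_{x'}-s_x)_+^2\,\mu_t(dx)\quad\text{a.e. on }\{q>0\}.$$
The majorant $E_\varepsilon^2$ in (16) converges in $L^1$ to a function that vanishes on $\{q=0\}$. Generalized dominated convergence gives
$$G_\varepsilon(x',r)\to\frac t2\int_H\mathbb E_q[(s_{x'}-s_x)_+^2]\,\mu_t(dx).$$

By (16) and P2, we may pass to the limit in (15), and the limit is finite. Integrating over $r$ and using (5), it equals
$$\frac14\int_0^\infty t^2\iint|x-x'|\,\mathbb E_q[(s_{x'}-s_x)_+^2]\,\mu_t(dx)\,\mu_t(dx')\,dt.$$
Symmetrizing in $(x,x')$ gives (6).

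*Unimodal priors.* It remains to show that $\liminf\eta\,(\mathbb V-\mathsf{OB})\ge A_2$. The superlevel sets are nested intervals. Hence the largest prior mass of an interval of length $h$ is $\int\min\{w(t),h\}\,dt$, which is $1-g(h)$ by (14). It follows that $\omega_\eta\le g$.

Each $\mu_t$ has at most two atoms, and only levels with two atoms $\alpha<\beta$ contribute to (6). For a.e. such level,
$$\{f>t\}=(\alpha,\beta),\qquad\kappa=|f'(\alpha)|+|f'(\beta)|,\qquad|w'(t)|=\frac{\kappa}{|f'(\alpha)f'(\beta)|}.$$
With $h=w(t)$ and $c=(\alpha+\beta)/2$, we have
$$g(h)-\omega_\eta(h)=\int\Big[\sup_{c'}W_{h/2}(y,c')-W_{h/2}(y,c)\Big]d\nu.$$
Restrict the supremum to $|c'-c|\le\varepsilon R$, apply Lemma 2, and let $R\to\infty$. This gives
$$\liminf\eta\,\big(g(h)-\omega_\eta(h)\big)\ge\mathbb E_q\Big[\sup_z\Phi(z)\Big]=\frac{t^2\,\mathbb E_q[(s_\beta-s_\alpha)^2]}{2\kappa}.$$
Fatou's lemma and the substitution $h=w(t)$ now yield
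$$\liminf\eta\,(\mathbb V-\mathsf{OB})\ge\frac14\int\frac{t^2(\beta-\alpha)\,\mathbb E_q[(s_\beta-s_\alpha)^2]}{|f'(\alpha)f'(\beta)|}\,dt=A_2,$$
where the integral is over the levels with two atoms. $\blacksquare$

## Appendix D: Proof of Proposition 1

### A. Unimodal Priors

Condition P1 holds because $K<\infty$. Let $F(v)=w(1/v)^{5/2}$ and $F(0)=0$. This function is non-decreasing and locally absolutely continuous, and $\int_0^\infty F'(v)^2\,dv=100K$. Let $F^*$ be the uncentered Hardy-Littlewood maximal function of $F'$, extended by zero to $v<0$. Then $F^*\in L^2$.

Put $t=f(x')=1/v$. The set $\{f\ge t\}$ is an interval of length $w(t)$ that contains $x'$. Hence, with $w(\infty)=0$,
$$m(x',r)\le1_{\{r<w(t)\}}\sup_{0<\delta\le1}\frac{w(t)-w(t/(1-\delta))}\delta.$$
Since $w$ is non-increasing,
$$w(t)^{3/2}\big[w(t)-w(t/(1-\delta))\big]\le F(v)-F((1-\delta)v)\le\delta\,v\,F^*(v).$$
Thus $f(x')\int r^2m(x',r)\,dr\le\frac13w(t)^{3/2}F^*(1/t)$. By (5), the integral in P2 is at most
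$$\frac13\int_0^\infty w(t)^{3/2}|w'(t)|\,F^*(1/t)\,dt=\frac2{15}\int_0^\infty F'F^*\,dv<\infty.$$
Finally, place a mode at zero. Hardy's inequality gives
$$\mathbb E[X^4]\le\int_0^\infty w(t)^5\,dt=\int_0^\infty\frac{F(v)^2}{v^2}\,dv\le400K.$$

### B. Smooth Multimodal Priors

Condition P1 is immediate. Let $\ell=\log f$, and let $\lesssim$ hide constants that depend only on $f$. Since $\ell$ decreases at least linearly in both tails, the set $\{f\ge f(x')\}$ has diameter $d(x')\lesssim1+|\ell(x')|$. For the same reason, $\int f\,(1+|\ell|)^4\lesssim\int\sqrt f<\infty$. Note that $m(x',r)=0$ for $r\ge d(x')$.

In the definition of $m$, the values $\delta>1/2$ contribute at most $4r$. For $\delta\le1/2$, the relevant points satisfy $|\ell(x)-\ell(x')|\le2\delta$. We bound their measure region by region.

Choose small disjoint open intervals $U_k$ around the critical points $c_k$. Outside their union, $|\ell'|$ is bounded below and $\ell$ has finitely many monotone pieces. The measure there is $\lesssim\delta$.

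On $U_k$, we have $|\ell'(x)|\gtrsim|x-c_k|$, and $\ell=\ell(c_k)\pm\zeta^2$ in a bi-Lipschitz coordinate $\zeta$. The elementary bound $|\{\zeta:|\zeta^2-a|\le2\delta\}|\lesssim\delta|a|^{-1/2}$ shows that the measure in $U_k$ is
$$\lesssim\delta\,|\ell(x')-\ell(c_k)|^{-1/2}.$$
If $x'\in U_k$, this measure is also $\lesssim\delta/r$. For $r\le2|x'-c_k|$, that follows from the last display. For larger $r$, the condition $|x-x'|>r$ forces $|x-c_k|\ge r/2$, and so $|\ell'(x)|\gtrsim r$.

Altogether,
$$m(x',r)\lesssim1_{\{r<d(x')\}}\Big(r+\frac1r+\sum_{k:\,x'\notin U_k}|\ell(x')-\ell(c_k)|^{-1/2}\Big).$$
The sum is bounded near infinity. Because the critical heights are distinct, its finitely many singularities occur where $\ell'\ne0$, so they are integrable. Multiplying by $r^2f(x')$ and integrating proves P2. $\blacksquare$

## Appendix E: Proof of Theorem 4

Suppose that the posterior is almost surely symmetric and unimodal. The minimum in $g_\eta$ is then attained at the point farther from $\hat x(y)$. Hence $g_\eta(h)=\Pr(|X-\hat x(\mathbf Y)|>h/2)$ and $\mathsf{ZZ}=\mathrm{mmse}$.

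In general, the layer-cake formula for the second moment gives
$$\mathrm{mmse}-\mathsf{OB}=\int_0^\infty2u\,\Delta_\eta(u)\,du,\qquad\Delta_\eta(u)=\int\Big[\sup_cW_u(y,c)-W_u(y,\hat x(y))\Big]d\nu. \tag{17}$$
The bracket is non-negative, so $\mathsf{OB}\le\mathrm{mmse}$. This completes the proof of sufficiency.

Conversely, if $\mathsf B=\mathrm{mmse}$, the bracket vanishes for a.e. $(u,y)$. For a typical $y$, let $P$ be the posterior distribution function, shifted to have mean zero. By continuity, for all $u>0$ and all $c$,
$$P(c+u)-P(c-u)\le Q(u):=P(u)-P(-u). \tag{18}$$
Adding (18) for $c$ and $-c$, with $0<c<u$, gives
$$Q(u+c)+Q(u-c)\le2Q(u).$$
Since $Q$ is continuous, it is concave on $(0,\infty)$.

The left side of (18) is maximal at $c=0$. Differentiating there gives $P'(u)=P'(-u)$ for a.e. $u$. Thus the posterior pdf equals $Q'(|x|)/2$ a.e., so it is symmetric and unimodal.

The last statement of the theorem is the case in which $\mathbf Y$ is independent of $X$. $\blacksquare$

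## Appendix F: Proof of Theorem 5

Center $X$. In a linear model we still have $s_x-s_{x'}=(x-x')S$ on the support, and $\bar s=\sigma^2S$.

*Part (a).* Choosing $c$ independently of $y$ shows that $\mathsf{OB}(\eta)$ is at most its value for an observation independent of $X$. By Theorem 4, that value is strictly less than $\sigma^2$. By Lemma 3, $\mathrm{mmse}(\eta)\to\sigma^2$.

*Part (b).* Here $\mathbb V(X)=\sigma^2$. Proposition 1(a) supplies the hypotheses of Theorem 3 and of the expansion in Lemma 3. Subtracting the two expansions gives the claim.

*Part (c), $K<\infty$.* Each nonzero $\mu_t$ has two atoms $\pm x$ of mass $1/|f'(x)|$. Hence (5)–(7) give $A_2=IK$. Since $\mathbb E_q[\bar s^2]=I\sigma^4$, part (b) gives (8).

*Part (c), $K=\infty$.* The fourth moment may now be infinite, so we work directly with (17). Fix $u>0$ such that $f(u)>0$ and $f$ is differentiable at $\pm u$. Lemma 2 applies with $c=0$ and
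$$\Phi(z)=2uf(u)Sz-|f'(u)|z^2.$$
Restrict the integral defining $\Delta_\eta(u)$ to $\{|\hat x|\le\varepsilon R\}$, and the supremum to $|c|\le\varepsilon R$. Then
$$\eta\,\Delta_\eta(u)\ge\mathbb E_q\Big[1_{\{|\hat x|\le\varepsilon R\}}\Big(\sup_{|z|\le R}\Phi(z)-\Phi(\hat x/\varepsilon)\Big)\Big]-o(1).$$
The integrand is non-negative, and $\hat x/\varepsilon\to\sigma^2S$ in probability by Lemma 3. Fatou's lemma, followed by $R\to\infty$, gives
$$\liminf\eta\,\Delta_\eta(u)\ge I\,\frac{\big(uf(u)-\sigma^2|f'(u)|\big)^2}{|f'(u)|}\ge I\Big(\frac{u^2f(u)^2}{|f'(u)|}-2\sigma^2uf(u)\Big).$$
This includes the case $f'(u)=0$, where $\sup_z\Phi=\infty$ on $\{S\ne0\}$. A second use of Fatou's lemma in (17) yields
$$\liminf\eta\,(\mathrm{mmse}-\mathsf{OB})\ge I(K-2\sigma^4)=\infty.$$
Since $\mathsf B\le\mathsf{OB}$, (8) follows.

*The equality case.* Let $K<\infty$. The Cauchy-Schwarz inequality and the monotonicity of $f$ on $(0,\infty)$ give
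$$\sigma^4=\Big(\int x^2f\,dx\Big)^2\le K\int|xf'(x)|\,dx\le2K\int_{(0,\infty)}x\,d(-f)(x)=K.$$
Equality in the second inequality requires that $df$ have no singular part on $(0,\infty)$. Equality in the first requires $f'(x)=-axf(x)$ a.e. for some $a>0$. Together they force $f(x)\propto e^{-ax^2/2}$. Conversely, for a Gaussian pdf, (7) gives $K=\sigma^4$. $\blacksquare$
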